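# When Does an Edge Laplacian-based Adaptive Formation Come to Rest? Topology, Bound Asymmetry, and Drift Rates for Second-order Agents with Unknown Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance on relative errors controls the shape of a formation but leaves its location free. We ask whether the formation stops moving under the adaptive edge Laplacian controller of Li, Zhao, Song, and Xie. For $N$ second-order agents whose friction regressors are smooth odd functions of velocity with nonzero slope at rest, we prove the following: 1) on a directed tree every solution comes to rest, whereas on every directed cycle and every connected undirected graph some solution escapes to infinity; 2) with equal adaptation rates, almost every solution comes to rest if the graph is undirected or the performance bounds are symmetric; 3) on a directed cycle with $N\ge3$ and a large coupling gain, one asymmetric bound makes an open set of solutions escape; and 4) the displacement is $O(\ln t)$ for equal rates, which is sharp, while distinct rates give displacement of order $t^{(N-1)/(2N)}$ for some solutions on cycles and undirected graphs with symmetric bounds and suitable gains. All these solutions satisfy the performance bounds. Finally, we classify the six examples simulated in the original work.

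**Index Terms.** Adaptive control, center manifold, edge Laplacian, formation drift, prescribed performance.

## I. INTRODUCTION

Formation control asks a team of agents to reach a given shape using relative measurements. The edge Laplacian [2] is well suited to constraints on individual links. Such constraints have been enforced by barrier functions on directed trees and cycles [3], by edge-wise funnel coupling on undirected graphs [4], and by funnel control of distances [5]. Li, Zhao, Song, and Xie [1] combine edge-wise bounds with parameter adaptation. Their design covers directed trees, directed cycles, and undirected graphs, and moves between symmetric and asymmetric bounds by a change of constants.

A team carrying a load must also stop. This does not follow from convergence of the shape. The adaptive Lyapunov argument makes the velocities square integrable, and a square integrable velocity can cover an infinite distance. Theorem 1 of [1] asserts that all closed-loop signals are bounded, but its proof contains no estimate of the common position.

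Three lines of work bear on this issue. First, inconsistent sensing or actuation can make a formation drift [6], [7]; here sensing and actuation are exact. Second, integral action determines the final point in adaptive consensus [8], [9]; the controller of [1] has none when the uncertainty vanishes at rest. Third, the limit of a parameter estimate need not be stabilizing [10]–[12]. The closest result is that of Townley [11], who showed, for a single plant with a quadratic nonlinearity, that this can happen on an open set of initial states. Our open set arises from a mechanism of the same kind. However, our plants have no quadratic term. It is created by the performance bounds, and only on a directed cycle.

To our knowledge, it has not been determined which networks come to rest or how far the others travel. For the second-order agents with odd friction specified in Section II, our contributions are as follows:

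1) **Role of the Topology:** Among the three graph classes of [1], directed trees are the only graphs on which every solution comes to rest. This holds for all gains and bounds.

2) **Role of the Bounds:** For equal adaptation rates, $N\ge3$, and a large coupling gain, the solutions that fail to stop have positive measure exactly when the graph is a directed cycle with an asymmetric bound. Escape on an open set also occurs for the parameter values simulated in [1], with the second-order controller taken from Step 2 of that design.

3) **Drift Rates:** For equal rates the displacement is $O(\ln t)$, with no nondegeneracy assumption on the limit, and this order is attained. Over all network sizes, gains, and rates, the optimal exponent of $t$ is $1/2$.

*Notations:* $\mathbf 1$ is the vector of ones. The letters $C,C'$ denote positive constants that may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

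## II. PRELIMINARIES

### A. Graph & Edge Laplacian

The graph has $N\ge2$ vertices. For a directed edge $k=(i,j)$, agent $j$ senses agent $i$. Column $k$ of the incidence matrix $E$ has $+1$ in row $i$ and $-1$ in row $j$. The matrix $E_\odot$ retains only the entries $-1$. Put $H=E_\odot$ for a digraph and $H=E$ for an undirected graph with a fixed orientation. The edge Laplacian is $L_e=E^\top H$.

**Assumption 1.** The graph is a directed spanning tree, a directed cycle, or a connected undirected graph.

### B. Problem Statement

Let $x_i\in\mathbb R$ be the position of agent $i$ minus its offset in the target shape, so that $e=E^\top x$ is the formation error. The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=u_i+\varphi_i(v_i)^\top\theta_i, \tag{1}$$
with unknown constant vectors $\theta_i$.

**Assumption 2.** Each $\varphi_i$ is smooth and odd, and $\varphi_i'(0)\ne0$.

This includes viscous friction and the friction model simulated in [1]. Both assumptions are in force throughout.

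The performance bounds of [1] are
$$-\underline\delta_k<\zeta_k<\overline\delta_k,\qquad \zeta_k=\frac{e_k}{\beta_k(t)\sqrt{1+e_k^2}}. \tag{2}$$
Here $0<\underline\delta_k,\overline\delta_k\le1$ and $\beta_k=(\beta_{k0}-\beta_{kf})e^{-\lambda_kt}+\beta_{kf}$, with $0<\beta_{kf}<\beta_{k0}\le1$ and $\lambda_k>0$. Bound $k$ is *symmetric* if $\underline\delta_k=\overline\delta_k$. Define
$$s_k=\frac{\zeta_k}{(\underline\delta_k+\zeta_k)(\overline\delta_k-\zeta_k)},\qquad g_k=c_1s_k\frac{\partial s_k}{\partial e_k},\qquad \alpha=-Hg,\qquad z=v-\alpha .$$
For gains $c_1,c>0$ and symmetric positive definite $\Gamma_i$, the controller is
$$u_i=-cz_i+\dot\alpha_i-\varphi_i^\top\hat\theta_i,\qquad \dot{\hat\theta}_i=\Gamma_i\varphi_iz_i. \tag{3}$$

**Remark 1.** This is the design of [1] terminated at its Step 2, with $c=c_2$. The formula for order $n$ in [1] has an additional term $-z_{n-1}$. That term cancels a cross term present only for $n\ge3$, and it does not occur in Step 2.

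With $\tilde\theta=\theta-\hat\theta$, the closed loop is
$$\dot x=z-Hg,\qquad \dot z_i=-cz_i+\varphi_i(v_i)^\top\tilde\theta_i,\qquad \dot{\tilde\theta}_i=-\Gamma_i\varphi_i(v_i)z_i. \tag{4}$$
A *solution* starts at $t=0$ from a state $(x,v,\hat\theta)$ satisfying (2). Open sets and null sets of solutions refer to these initial states. The *adaptation rate* of agent $i$ is
$$\kappa_i=\varphi_i'(0)^\top\Gamma_i\varphi_i'(0)>0 .$$

***Objective:*** A solution *comes to rest* if $x(t)$ has a finite limit. We wish to determine:

- $\mathcal O_1$: when every solution, or almost every solution, comes to rest; and
- $\mathcal O_2$: how fast the position can grow otherwise.

### C. Invariant Manifolds

We use the following standard facts.

**Lemma 1** ([13], [14]). Let $\xi_*$ be an equilibrium of a $C^r$ vector field, $2\le r<\infty$, with center and stable subspaces $E^c,E^s$. Near $\xi_*$ there are locally invariant $C^r$ manifolds $W^c\subset W^{cs}$, tangent to $E^c$ and $E^c\oplus E^s$, with these properties.

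1) $W^c$ consists of the orbits of subexponential growth after the nonlinear terms have been cut off, and it contains all nearby equilibria. It can be chosen invariant under a linear involution that fixes $\xi_*$ and commutes with the field.

2) $W^{cs}$ contains every forward orbit that stays near $\xi_*$.

3) There is a homeomorphism $J$ from a neighborhood of $(\xi_*,0)$ in $W^c\times E^s$ onto a neighborhood of $\xi_*$ in $W^{cs}$. The $E^s$-component of $J(\xi,\varsigma)-\xi$ is $\varsigma$, and $J(\xi_*,\cdot)$ parametrizes the local stable manifold. If the forward orbit of $\xi$ stays near $\xi_*$, the orbit of $J(\xi,\varsigma)$ approaches it exponentially.

## III. SYSTEM AND DRIFT TRANSFORMATION

Put $\lambda_0=\min_k\lambda_k/10$ and $\tau=e^{-\lambda_0t}$. Writing $e^{-\lambda_kt}=|\tau|^{\lambda_k/\lambda_0}$ and adjoining $\dot\tau=-\lambda_0\tau$ makes (4) an autonomous $C^9$ system.

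### A. Convergence of the Shape

We first confirm, for all gains, the conclusions of [1] concerning relative errors. The argument is of the kind used in [3], [4].

**Lemma 2.** Every solution exists and satisfies (2) for all $t\ge0$. The signals $e,z,v$ are square integrable and tend to zero, $u$ is bounded, and $\tilde\theta$ converges.

***Proof.*** The function $\frac12\sum_i(z_i^2+\tilde\theta_i^\top\Gamma_i^{-1}\tilde\theta_i)$ has derivative $-c\|z\|^2$. Thus $z,\tilde\theta$ are bounded and $z\in L^2$ on the maximal interval.

We claim that, for some positive diagonal $\Omega$,
$$g^\top\Omega L_eg\ge C'\|g\|^2. \tag{5}$$

*Case 1 (Directed tree):* Here $L_e=I-B_0$, where $B_0$ links each edge to its parent edge. Taking $\Omega_{kk}=\eta^{\operatorname{depth}(k)}$ gives $\Omega^{1/2}L_e\Omega^{-1/2}=I-\sqrt\eta B_0$. So (5) holds for small $\eta$.

*Case 2 (Directed cycle or undirected graph):* Take $\Omega=I$. The left side of (5) is $\frac12\|Eg\|^2$ or $\|Eg\|^2$, respectively. If $e_k\ne0$, sum the entries of $Eg$ over the agents whose $x_i$ is at least the larger endpoint value of edge $k$. Each $g_l$ has the sign of $e_l$, so the result is the sum of $|g_l|$ over a cut containing $k$. Hence $|g_k|\le\|Eg\|_1$, which proves (5).

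Fix $t_1>0$ in the maximal interval. For $t\ge t_1$ we have $\beta_k\le\beta_k(t_1)<1$, so (2) bounds $e$. Direct differentiation then gives $\partial s_k/\partial e_k\ge C'$ and $|\partial s_k/\partial t|\le C\tau\,\partial s_k/\partial e_k$. Therefore $U=\frac{c_1}2\sum_k\Omega_{kk}s_k^2$ satisfies
$$\dot U\le-C'\|g\|^2+C\|g\|(\|z\|+\tau)\le-C'U+C(\|z\|^2+\tau^2).$$
So the $s_k$ are bounded, $\zeta$ stays away from the boundary of (2), and $v,u$ are bounded. The solution is therefore global.

The same inequality gives $U\in L^1$ and $U\to0$. Since $\dot z$ is bounded, $z\to0$. The claims for $e$ and $v$ follow. Finally, $\|\dot{\tilde\theta}\|\le C\|v\|\|z\|$ is integrable. ∎

**Remark 2.** The weights in Case 1 are needed. If the root has one child, which has five children, then $g=(2,1,1,1,1,1)$ gives $g^\top L_eg=-1$. Thus the unweighted statement in [1, Lemma 1] does not hold for all trees.

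### B. Transformed Drift Model

On a tree the root evolves on its own, and Lemma 2 shows that the others follow it. From now on we replace a tree by its root, regarded as a graph with one vertex and no edges.

Taylor expansion gives
$$g_k=\gamma_ke_k-\gamma_k\sigma_ke_k^2+O(|e_k|^3+\tau^2|e_k|),$$
$$\gamma_k=\frac{c_1}{(\underline\delta_k\overline\delta_k\beta_{kf})^2},\qquad \sigma_k=\frac{3(\overline\delta_k-\underline\delta_k)}{\underline\delta_k\overline\delta_k\beta_{kf}}. \tag{6}$$
Let $L=H\operatorname{diag}[\gamma_k]E^\top$, and let $\pi$ be its positive left null vector with $\sum\pi_i=1$. This vector does not depend on $c_1$.

We use the inner product $\langle a,b\rangle=\sum_i\pi_ia_i^*b_i$, where $*$ is complex conjugation. Its norm is $|\cdot|$, and $P$ is the orthogonal projection onto $\mathbf 1^\perp$. For some $\mu>0$ proportional to $c_1$,
$$\operatorname{Re}\langle y,Ly\rangle=\tfrac12\sum_{i\ne j}\pi_i|L_{ij}||y_i-y_j|^2\ge\mu|y|^2,\qquad y\in\mathbf 1^\perp. \tag{7}$$
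We write $L^{-1}$ for the inverse of $L$ on $\mathbf 1^\perp$.

Introduce
$$X=\langle\mathbf 1,x\rangle,\qquad V=\dot X,\qquad y=Px,\qquad w=(y,z),\qquad \varepsilon=(|y|^2+|z|^2+\tau^2)^{1/2}.$$
By Lemma 2, $\varepsilon\in L^2$, $\varepsilon\to0$, and $x_i-X\to0$ for every agent. A solution comes to rest exactly when $X$ converges.

The *effective damping* of agent $i$ is
$$d_i=c-\varphi_i'(0)^\top\tilde\theta_i .$$
Put $D=\operatorname{diag}[d_i]$ and $\bar d=\langle\mathbf 1,d\rangle$. By Assumption 2, every real vector $d$ arises from some $\tilde\theta$. For bounded $\tilde\theta$, (4) gives
$$\dot w=A(d)w+O(\varepsilon^2),\qquad \dot d_i=\kappa_iv_iz_i+O(\varepsilon^4), \tag{8}$$
where
$$A(d)(y,z)=\big(P\mathsf v,\ -cz+(c-D)\mathsf v\big),\qquad \mathsf v=z-Ly .$$
Moreover,
$$V=\langle\mathbf 1,z\rangle+Q(w)/c+O(\varepsilon^3),\qquad Q(w)=c\,\big\langle\mathbf 1,H[\gamma_k\sigma_ke_k^2]_k\big\rangle. \tag{9}$$
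The quadratic form $Q$ vanishes for a root and for symmetric bounds. It also vanishes on undirected graphs, where $\pi$ is uniform and $\mathbf 1^\top E=0$.

Our analysis rests on the momentum $p=\langle\mathbf 1,z\rangle+\langle d,y\rangle$. Since the $\varphi_i$ are odd,
$$\dot p=c\langle\mathbf 1,v-z\rangle-\langle d,v\rangle+\langle d,Pv\rangle+O(\varepsilon^3),$$
that is,
$$\dot p=-\bar d\,V+Q(w)+O(\varepsilon^3). \tag{10}$$
Call $d$ *critical* if $\bar d=0$.

**Lemma 3.** A solution whose limit $d(\infty)$ is not critical comes to rest.

***Proof.*** By (8) and (10), $\frac{d}{dt}(p/\bar d)=-V+O(\varepsilon^2)$ for large $t$. Integrate, using $p\to0$. ∎

### C. Critical Linearization

For critical $d$, define $r=(-L^{-1}d/c,\ \mathbf 1-d/c)$ and
$$M=1-\frac{\langle d,L^{-1}d\rangle}{c},\qquad q=Q(r),\qquad b=\sum_i\pi_i\kappa_i\Big(1-\frac{d_i}c\Big). \tag{11}$$
By (7), $\langle d,L^{-1}d\rangle>0$ unless $d=0$. The number $M$ acts as the mass of the formation, and it can be negative.

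**Lemma 4.** Let $d$ be critical and $A=A(d)$.

1) The kernel of $A$ is spanned by $r$. The zero eigenvalue is simple if and only if $M\ne0$.

2) If $M<0$, then $A$ has a positive eigenvalue.

3) All nonzero eigenvalues have negative real parts if $M>0$ and
$$2(c+\|d\|_\infty)\le\mu,\qquad 2|d|^2(c+\|d\|_\infty)<c\mu^2. \tag{12}$$

***Proof.*** An eigenvector with eigenvalue $s$ satisfies $sy=P\mathsf v$ and $(s+c)z=(c-D)\mathsf v$. Equivalently,
$$\mathsf v=v_0\mathbf 1+sy,\qquad (s+D)\mathsf v+(s+c)Ly=0 \tag{13}$$
for a scalar $v_0$. For $s=0$ this gives the multiples of $r$. By (10), the functional $p$ is a left null vector, and $p(r)=M$. This proves 1).

For $s\ne0$, the mean of (13) gives $v_0=-\langle d,y\rangle$. Hence $s$ is an eigenvalue exactly when
$$T(s)=s^2+sPD+(s+c)L-d\langle d,\cdot\rangle$$
is singular on $\mathbf 1^\perp$. The polynomial $\det T$ is monic, and $\det T(0)=M\det(cL|_{\mathbf 1^\perp})$. The last determinant is positive by (7), which proves 2).

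For 3), suppose that $T(s)y=0$ with $y\ne0$, $s\ne0$, and $\operatorname{Re}s\ge0$. Put $\Delta=(s^2+sPD)/(s+c)$. We have $\operatorname{Re}\frac{s^2}{s+c}\ge-c$ and $|s|\le|s+c|$. So (7) and (12) give, in operator norm,
$$|(L+\Delta)^{-1}|\le2/\mu,\qquad |\Delta|\le|s|(1+\|d\|_\infty/c).$$
The equation $(s+c)(L+\Delta)y=\langle d,y\rangle d$ now yields $s+c=\langle d,(L+\Delta)^{-1}d\rangle$. Subtracting $\langle d,L^{-1}d\rangle$, we find
$$|s|\le|s+cM|=|\langle d,L^{-1}\Delta(L+\Delta)^{-1}d\rangle|\le\frac{2|d|^2(c+\|d\|_\infty)}{c\mu^2}|s|<|s|,$$
a contradiction. ∎

## IV. DRIFT CONSTRUCTION AND REST ANALYSIS

### A. Construction of Escaping Solutions

Call a critical $d$ *regular* if $M\ne0$ and $A(d)$ has no nonzero imaginary eigenvalue. Fix $\tilde\theta_*$ with regular $d$. At the equilibrium $\xi_*=(0,\tilde\theta_*,0)$ of the $(w,\tilde\theta,\tau)$-system, the Jacobian is $\operatorname{diag}(A,0,-\lambda_0)$.

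**Step 1:** We reduce to $W^c$ and divide out the equilibria, as in the theory of bifurcation without parameters [15].

By Lemma 1, $\tau=0$ on $W^c$. The differential of $V$ equals $1$ on $r$, so $(V,\tilde\theta)$ are coordinates on $W^c$. Since $W^c$ contains the equilibria $w=0$,
$$w=Vh(V,\tilde\theta),\qquad \dot V=VF(V,\tilde\theta),\qquad \dot{\tilde\theta}=V^2G(V,\tilde\theta),$$
with $h,F,G$ of class $C^2$. Dividing the equation for $\dot w$ by $V$ gives $A(d)h=Fh$ at $V=0$. At nearby critical $d$, zero is the only small eigenvalue, so there $F=0$ and $h=r$.

Write $p=V\tilde M(V,\tilde\theta)$, so that $\tilde M=M$ at $\xi_*$. Then $\dot p=VF(\tilde M+V\partial_V\tilde M)+O(|V|^3)$. Comparing with (10) and using (8), we obtain, as the state tends to $\xi_*$,
$$F=\frac{-\bar d+VQ(h)+O(V^2)}{M+o(1)},\qquad \dot{\bar d}=(b+o(1))V^2. \tag{14}$$
The same expansions hold at every nearby critical equilibrium, with its own coefficients.

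**Step 2:** We turn orbits on $W^c$ into solutions starting at $t=0$.

Fix a small $\tau_1=e^{-\lambda_0t_1}$ and put $\varsigma_1=(0,0,\tau_1)\in E^s$. Then $J(\xi_*,\varsigma_1)=(0,\tilde\theta_*,\tau_1)$. This is the state at time $t_1$ of a constant solution of (4).

For $\xi\in W^c$ close to $\xi_*$, the point $J(\xi,\varsigma_1)$ is close to that state and also has $\tau=\tau_1$. By continuous dependence, it extends backward to $t=0$ within (2). If the forward orbit of $\xi$ stays near $\xi_*$, the values of $V$ on the two orbits differ by an exponentially decaying term. Their displacements therefore differ by a convergent term.

If $A$ has no unstable eigenvalue, then $W^{cs}$ is a neighborhood of $\xi_*$ and $J$ is an open map. Letting $\varsigma$ vary near $\varsigma_1$ and restricting to $\tau=\tau_1$, an open set of such points $\xi$ yields an open set of solutions.

**Step 3:** We find orbits on $W^c$ along which $V$ is not integrable.

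**Lemma 5.** Let $d$ be regular, with $b>0$ and $q^2>4bM$. Then some solution satisfies $X\sim K\ln t$ with $K\ne0$. Its limit $d(\infty)$ can be taken arbitrarily close to $d$, and
$$bK^2+qK+M=0, \tag{15}$$
with the coefficients evaluated at $d(\infty)$. If also $M>0$ and (12) holds, there is a nonempty open set of such solutions.

***Proof.*** Put $\ell=-\bar d/V$ and $f(\ell)=\ell^2+q\ell+bM$. For bounded $\ell$, (14) becomes
$$\dot V=\frac{V^2}M\big(\ell+q+o(1)\big),\qquad \dot\ell=-\frac VM\big(f(\ell)+o(1)\big). \tag{16}$$
Let $\ell_*$ be a root of $f$ of largest modulus. It is real, simple, and nonzero, and
$$(\ell_*+q)/M=-b/\ell_*,\qquad \ell_*f'(\ell_*)=\ell_*^2-bM>0 .$$
Fix a small $\eta>0$. In a sufficiently small neighborhood of $\xi_*$, consider the sector
$$\Sigma=\{V\ell_*>0,\ |\ell-\ell_*|\le\eta\}.$$
In $\Sigma$ we have $-\frac d{dt}|V|\asymp V^2$. Hence $|V|$ decreases, and the total variation of $\tilde\theta$ is at most a constant times the initial $|V|$. An orbit starting close enough to $\xi_*$ can therefore leave only through the sides $\ell=\ell_*\pm\eta$.

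If $M>0$, the field points strictly inward on both sides, and all these orbits remain in $\Sigma$.

If $M<0$, the field points strictly outward. Take a short arc in $\Sigma$, with fixed small $V$, that joins the sides. The points leaving through the two sides form disjoint, nonempty, relatively open subsets of the arc. By connectedness, some orbit never leaves.

An orbit that remains has $|V|\asymp1/t$ and converges to a nearby critical equilibrium. Apply (16) with the coefficients of that equilibrium. The new $f$ has a single simple root $\ell_\infty$ in $[\ell_*-\eta,\ell_*+\eta]$. Since $\int|V|\,dt=\infty$ and $\ell$ stays in this interval, $\ell\to\ell_\infty$.

It follows that $\frac d{dt}(1/V)\to b/\ell_\infty$. Thus $V\sim K/t$ with $K=\ell_\infty/b$, which satisfies (15). Step 2 and Lemma 4 finish the proof. ∎

### B. A Monotone Function at Critical Limits

Upper bounds must also cover limits with Jordan blocks and imaginary eigenvalues. The next lemma handles all of them.

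**Lemma 6.** Let all $\kappa_i$ equal $\kappa$, and consider a solution with critical limit. For large $t$ there is a positive function $\nu(t)\to0$ such that
$$-\dot\nu\asymp\varepsilon^2,\qquad \varepsilon^2+|d-d(\infty)|\le C\nu,\qquad \dot p=\nu V+Q(w)+O(\varepsilon^3). \tag{17}$$

***Proof.*** Let $A=A(d(\infty))$ and $B(w)=\operatorname{Re}\langle\mathsf v,z\rangle$. We first show that $B$ is positive on every eigenvector whose eigenvalue lies on the imaginary axis.

For the zero eigenvalue, $B(r)=1$. For $s=\mathrm i\omega\ne0$, the proof of Lemma 4 shows that $y\ne0$. The number $a=\langle\mathsf v,(c-D)\mathsf v\rangle$ is real, and the eigenvector equations give
$$\frac a{c+\mathrm i\omega}=\langle\mathsf v,z\rangle=|\mathsf v|^2-\mathrm i\omega\langle y,Ly\rangle .$$
Imaginary parts give $a/(c^2+\omega^2)=\operatorname{Re}\langle y,Ly\rangle$. Therefore $B(w)=c\operatorname{Re}\langle y,Ly\rangle>0$.

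Next, identifying $B$ with its matrix, there is a symmetric $S$ such that $B+A^\top S+SA$ is positive definite. We use a standard duality argument; see [16]. If there were no such $S$, separation from the positive definite cone would give $Z\succeq0$, $Z\ne0$, with
$$AZ+ZA^\top=0,\qquad \operatorname{tr}(BZ)\le0 .$$
Write $Z=Z_0Z_0^\top$ with $Z_0$ of full column rank. Then $AZ_0=Z_0A_0$ with $A_0$ skew-symmetric. Diagonalizing $A_0$ unitarily gives $Z=\sum_jw_jw_j^*$, where the $w_j$ are eigenvectors of $A$ with eigenvalues on the imaginary axis. Hence $\operatorname{tr}(BZ)=\sum_jB(w_j)>0$, a contradiction.

By (8) and the equality of the rates, $\dot{\bar d}=\kappa B(w)+O(\varepsilon^3)$. Thus
$$\nu=-\bar d-\kappa\,w^\top Sw+\tau^2$$
satisfies $-\dot\nu\asymp\varepsilon^2$ for large $t$ and tends to zero. Consequently $\nu\asymp\int_t^\infty\varepsilon^2>0$.

Both $\varepsilon^2$ and $d$ have derivatives $O(\varepsilon^2)$, which gives the second claim. The third follows from (10) and $\bar d=-\nu+O(\varepsilon^2)$. ∎

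### C. Rest and Rate Analysis

Our first main result addresses $\mathcal O_1$.

**Theorem 1.** Consider the agents (1) with the controller (3) under Assumptions 1 and 2.

a) On a directed tree, every solution comes to rest. On a directed cycle or a connected undirected graph, some solution has $X\sim K\ln t$ with $K\ne0$.

b) Suppose that the adaptation rates are equal. If the graph is undirected or all bounds are symmetric, then almost every solution comes to rest.

c) Suppose that the graph is a directed cycle with $N\ge3$ and at least one bound is asymmetric. With the other parameters fixed, for every sufficiently large $c_1$ there is a nonempty open set of solutions, each having $X\sim K\ln t$ for some $K\ne0$.

***Proof.*** The first two phases establish rest, and the last two establish escape.

***Phase I.*** *If the rates are equal, $Q=0$, and the limit is critical with $M\ge0$, then the solution comes to rest.*

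Evaluate $p$ and $A$ at $d(\infty)$. The linear functional $p-M\langle\mathbf 1,z\rangle$ vanishes on $r$, so it equals $\chi\circ A$ for some linear functional $\chi$. Along the solution, (8), (9), and (17) give
$$\dot\chi=p-MV+O(\varepsilon^2+\nu\varepsilon),\qquad \dot p=\nu V+O(\varepsilon^3). \tag{18}$$
Fix a large $t$ and put $\nu_0=\nu(t)$. On any interval $I=[t,t+T_0]$, (17) and the Cauchy–Schwarz inequality give
$$\varepsilon\le C\nu_0^{1/2},\quad \int_I\varepsilon^2\le C\nu_0,\quad \int_I\varepsilon^3\le C\nu_0^{3/2},\quad \int_I\varepsilon\le C(T_0\nu_0)^{1/2}. \tag{19}$$

Suppose that $M=0$, and take $T_0=\nu_0^{-2/3}$. By (18) and (19), $p$ varies by at most $C\nu_0^{7/6}$ on $I$, and $|\int_Ip|\le C\nu_0^{1/2}$. Hence $|p(t)|\le C\nu_0^{7/6}$.

Suppose that $M>0$, and take $T_0=\nu_0^{-2}$. The function $\tilde p=Mp+\nu\chi$ satisfies
$$\dot{\tilde p}=\frac\nu M\tilde p+O(\varepsilon^3+\nu\varepsilon^2+\nu^2\varepsilon).$$
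The first term cannot decrease $|\tilde p|$, and the error integrates to $O(\nu_0^{3/2})$ on $I$. Therefore
$$|\tilde p(t)|\le\min_I|\tilde p|+C\nu_0^{3/2}\le\frac C{T_0}\int_I\varepsilon+C\nu_0^{3/2}\le C\nu_0^{3/2}.$$
Since $|\nu\chi|\le C\nu^{3/2}$, also $|p(t)|\le C\nu_0^{3/2}$.

In both cases $\psi=p/\nu$ is $O(\nu^{1/6})$, and
$$\dot\psi=V+O(\varepsilon^3/\nu)-\psi\dot\nu/\nu=V+O(\nu^{-5/6}|\dot\nu|).$$
The error is integrable and $\psi\to0$, so $X$ converges.

A root has a single rate, $Q=0$, and $M=1$. Together with Lemma 3, this proves a) for trees.

***Phase II.*** Under the hypotheses of b), $Q=0$. By Lemma 3 and Phase I, a solution that does not come to rest has a critical limit with $M<0$. By Lemma 4, that equilibrium has a positive eigenvalue, so its manifold $W^{cs}$ is a null set.

Countably many of the neighborhoods in Lemma 1 cover all such equilibria. An orbit converging to one of them lies in one of the corresponding manifolds at some integer time. The time maps of the flow are diffeomorphisms onto their images, so these orbits fill a null set in $(w,\tilde\theta,\tau)$-space.

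The map that sends an initial state $(w,\tilde\theta)$ and a time $t>0$ to $(w(t),\tilde\theta(t),\tau(t))$ is also a diffeomorphism onto its image. By Fubini's theorem, the exceptional initial states form a null set. The value $X(0)$ plays no role. This proves b).

***Phase III.*** Let the graph be a cycle or undirected. Choose $\hat d\perp\mathbf 1$ with no zero entry, and choose its sign so that $\sum\pi_i\kappa_i\hat d_i\le0$. For $d=R\hat d$ with $R$ large, (11) gives $b>0$ and $M<0$. In particular $q^2>4bM$.

It remains to check regularity. Suppose that $s=\mathrm i\omega\ne0$ is an eigenvalue. Put $\mathsf x=\mathsf v/s$ and normalize $|\mathsf x|=1$. By (13), $P\mathsf x=y$ and
$$(-\omega^2+\mathrm i\omega D)\mathsf x+(c+\mathrm i\omega)Ly=0. \tag{20}$$
The real part of the inner product with $\mathsf x$ gives
$$\omega^2=\operatorname{Re}\big[(c+\mathrm i\omega)\langle y,Ly\rangle\big]. \tag{21}$$
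Thus $\omega$ is bounded independently of $R$. Equation (20) then gives $R|\omega|\le C(\omega^2+|y|)$, so $\omega=O(1/R)$.

For large $R$, (7) and (21) now imply $|y|\le C|\omega|$. Hence $R|\omega|\le C|\omega|$, which is impossible. So $d$ is regular, and Lemma 5 completes a).

***Phase IV.*** On a cycle, let edge $j$ enter agent $j$, so that $H=-I$. The edge errors of $r$ are $d_j/(c\gamma_j)$. Therefore
$$q=-\frac1c\sum_j\frac{\pi_j\sigma_j}{\gamma_j}d_j^2. \tag{22}$$
Suppose that this form vanished on $\mathbf 1^\perp$. Testing vectors whose only nonzero entries are $1/\pi_i$ and $-1/\pi_j$ would show that any two of the numbers $\sigma_j/(\pi_j\gamma_j)$ sum to zero. For $N\ge3$, all $\sigma_j$ would vanish, contrary to the hypothesis of c).

Choose $\hat d\perp\mathbf 1$ with $q\ne0$ and $\sum\pi_i\kappa_i\hat d_i\le0$. Let $d_0$ be the positive multiple of $\hat d$ at which $M=0$. Then $|d_0|$ is proportional to $\sqrt{c_1}$, while $\mu$ is proportional to $c_1$. So (12) holds at $d_0$ for large $c_1$.

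At $d=(1-\eta)d_0$ with small $\eta>0$, condition (12) still holds, $b>0$, and $0<4bM<q^2$. Lemmas 4 and 5 prove c). ∎

**Remark 3.** Equation (15) has a mechanical interpretation. To leading order, (14) reads $M\dot V=-\bar dV+qV^2$ and $\dot{\bar d}=bV^2$. With the position $X$ as independent variable, this becomes
$$MV''-qV'+bV=0 .$$
The formation stops at the first zero of $V$. If $M,b>0$ and $q=0$, this oscillator always reaches zero. Asymmetric bounds on a cycle supply the damping coefficient $q$, and an overdamped oscillator need not reach zero at any finite position.

Our second main result addresses $\mathcal O_2$.

**Theorem 2.** Consider the agents (1) with the controller (3) under Assumptions 1 and 2.

a) Every solution satisfies $X=o(\sqrt t)$.

b) If the adaptation rates are equal, every solution satisfies $X=O(\ln t)$.

c) Let the graph be a directed cycle or a connected undirected graph, with symmetric bounds and pairwise distinct adaptation rates. There is an open interval of gains $c_1$ for each of which some solution satisfies
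$$X\sim Kt^{(N-1)/(2N)},\qquad K>0 .$$

By Theorem 1a), the order in b) is attained on every cycle and every connected undirected graph. By c), the exponent $1/2$ in a) cannot be lowered uniformly in $N$.

***Proof.*** Part a) follows from $V\in L^2$ and the Cauchy–Schwarz inequality.

***Phase I.*** For b), Lemma 3 lets us assume a critical limit. By (17), $\psi=p/\nu$ satisfies
$$\dot\psi=V+O\big((1+|\psi|)\varepsilon^2/\nu\big).$$
We pass to a Prüfer-type angle. Since $|V|\psi^2/(1+\psi^2)\le|V\psi|\le C\varepsilon^2/\nu$,
$$\frac d{dt}\arctan\psi=V+O(|\dot\nu|/\nu).$$
The angle is bounded, so $|X(t)|\le C+C\ln(1/\nu(t))$ for all $t$ beyond some $t_0$.

Given a large $t$, let $t'$ be the last time in $[t_0,t]$ at which $\nu\ge1/t$. Then $|X(t')|\le C\ln t$. If $t'<t$, then $\nu(t')=1/t$, and
$$|X(t)-X(t')|\le C\sqrt{t\,\nu(t')}=C .$$
This proves b).

***Phase II.*** For c), we choose a limit at which the mean damping vanishes to high order. Put
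$$d_i^0(m)=c-a_ie^{-\kappa_im/c}.$$
The rates are distinct, so a Vandermonde system determines the $a_i$ for which the mean $\bar d^0(m)$ and its first $N-1$ derivatives vanish at $m=0$.

By Rolle's theorem, a nonzero combination of $N+1$ real exponentials has at most $N$ real zeros, counted with multiplicity. Also $\bar d^0(m)\to c$ as $m\to\infty$. Hence
$$\bar d^0(m)\sim C_0m^N\quad(m\to0),\qquad C_0>0 .$$

Take $\tilde\theta_*$ with $d=d^0(0)$. This vector is critical and independent of $c_1$. It is nonzero, because $b=(\bar d^0)'(0)=0$. Thus $M=1-c_*/c_1$ for some $c_*>0$.

The product of all pairwise sums of roots of $\det T$ is a polynomial in $c_1$. It vanishes whenever there is a nonzero imaginary root, and Lemma 4 shows that it is nonzero for large $c_1$. So $d$ is regular for all but finitely many $c_1$. Choose an interval of regular gains on which $(-1)^NM>0$.

***Phase III.*** With symmetric bounds, the system commutes with $w\mapsto-w$. Choose $W^c$ invariant under this map, so that $F$ and $G$ are even in $V$. Take a local solution of
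$$\frac{dY}{dm}=2F(\sqrt{|Y|},\tilde\theta),\qquad \frac{d\tilde\theta}{dm}=G(\sqrt{|Y|},\tilde\theta),\qquad Y(0)=0,\quad\tilde\theta(0)=\tilde\theta_* .$$
Wherever $Y>0$, it gives an orbit on $W^c$ through $V=\sqrt Y$ and $\dot m=Y$.

The function $\dot d_i/V^2$ on $W^c$ is $C^2$ and even in $V$. By (8) and Step 1, it equals $\kappa_i(1-d_i/c)$ where $V=\bar d=0$. Together with (14) and $Q=0$, this gives
$$\frac{dd_i}{dm}=\kappa_i\Big(1-\frac{d_i}c\Big)+O(|Y|+|\bar d|),\qquad \frac{dY}{dm}=-\frac{2\bar d}{M+o(1)}+O(|Y|).$$
The function $d^0$ solves the first equation without its error term, and $|\bar d|\le|d-d^0|+C|m|^N$. Gronwall's inequality therefore gives $|Y|+|d-d^0|=O(|m|^{N+1})$. It follows that $\bar d\sim C_0m^N$ and
$$Y\sim-\frac{2C_0}{(N+1)M}\,m^{N+1}.$$
Our choice of the sign of $M$ makes $Y$ positive for small $m<0$. The corresponding orbit converges to $\xi_*$, with $\dot m\sim C|m|^{N+1}$. Hence
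$$|m|\sim Ct^{-1/N},\qquad V\sim Ct^{-(N+1)/(2N)} .$$
Integration and Step 2 prove c). ∎

**Remark 4.** The known device of integral action [8], [9] removes the drift. Subtract $I_i$ from $u_i$, where $\dot I_i=z_i$. The proof of Lemma 2 applies after adding $\frac12\sum I_i^2$ to the first Lyapunov function. Then $\ddot z$ is bounded, so $\dot z\to0$ by Barbalat's lemma, and hence $I\to0$. By (9), $V=\frac d{dt}\langle\mathbf 1,I\rangle+O(\varepsilon^2)$. Thus every solution comes to rest.

## V. ILLUSTRATIVE EXAMPLES

We apply the results to the five robots simulated in [1]. No numerical integration is involved. The two planar coordinates decouple. In the sign convention of (1), each has
$$\varphi_i(v)=\tanh(100v)-\tanh(10v),\qquad \Gamma_i=1,\qquad c=5 .$$
Thus $\varphi_i'(0)=90$, and all adaptation rates equal $8100$.

### A. Asymmetric Bounds

Here $\underline\delta=0.3$, $\overline\delta=0.8$, $\beta_f=0.1$, and $c_1=1$. Theorem 1 settles the tree and the undirected graph. For the cycle, (6) and (7) give
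$$\gamma=15625/9,\qquad \sigma=62.5,\qquad \mu=\gamma\big(1-\cos(2\pi/5)\big)>1199 .$$
Take $d=135\,(1,-1,1,-1,0)^\top$, so that $|d|^2=14580$. The corresponding parameter errors $(5-d_i)/90$ are smaller than $1.6$ in magnitude.

Condition (12) holds, because $280<1199$ and $4{,}082{,}400<5\cdot1199^2$. On this cycle $\langle y,Ly\rangle=|Ly|^2/(2\gamma)$ for real $y$. So (11) and (22) give
$$M=1-\frac{|d|^2}{2\gamma c}=0.160192,\qquad q=-104.976,\qquad b=8100 .$$
Since $q^2>11019>5191>4bM$, Lemma 5 gives an open set of solutions with
$$X\sim K\ln t,\qquad K\approx0.011 .$$
Their initial formation errors and velocities can be arbitrarily small. The motion is slow enough to be missed in a short simulation, but the positions are unbounded. The boundedness assertion of [1, Theorem 1] therefore does not extend to absolute positions under (3).

### B. Global Bounds

Here $\underline\delta=\overline\delta=1$, so Theorem 1a) and b) apply to all three graphs. The six cases are summarized below.

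| Graph | Global (symmetric) bounds | Asymmetric bounds |
|---|---|---|
| Directed tree | All solutions stop | All solutions stop |
| Undirected graph | Almost all stop; some escape | Almost all stop; some escape |
| Directed cycle | Almost all stop; some escape | An open set escapes |

In every case the displacement is $O(\ln t)$ by Theorem 2b).

## VI. CONCLUSION

For second-order agents with smooth odd friction of nonzero slope, the graph classes and performance modes unified in [1] all achieve the target shape, but they differ in whether the team stops. We have shown that: 1) among these graphs, only trees stop from every initial state; 2) for equal adaptation rates, $N\ge3$, and a large coupling gain, failure to stop has positive measure exactly on directed cycles with an asymmetric bound; and 3) the worst-case displacement is logarithmic for equal rates, while distinct rates allow exponents arbitrarily close to $1/2$. We have not determined the almost-everywhere behavior for unequal rates or for asymmetric cycles outside the cases of Theorem 1. The optimal exponent for fixed $N$ and agents of higher order also remain open.
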